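# Almost Polynomial Inapproximability of Flows with Losses and Improvability

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the maximum flow problem with losses and improvability (FLI), every node passes on only a fraction of its inflow, and a budget can be spent to raise this fraction at selected nodes. Goerigk and Ndiaye introduced the problem for evacuation planning and proved that it is strongly NP-complete.

We show that FLI on $n$ nodes is NP-hard to approximate within $n^{\kappa/\log\log n}$ for a constant $\kappa>0$. Assuming $\mathrm{FPT}\neq\mathrm{W}[1]$, we also exclude every polynomial-time ratio $n^{\varepsilon(n)}$, where $\varepsilon$ is a computable nonincreasing function that tends to zero. Both bounds hold even if the algorithm may exceed the budget by the same factor, and already for acyclic networks with unit capacities, unit costs, and loss factors 0 or 1.

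The reduction lays out a recursive low-degree test along the paths of a single-commodity flow. On the positive side, a simple algorithm achieves a ratio of twice the number of arcs.

**Keywords:** flow with losses; network improvement; hardness of approximation; budget violation; low-degree test

## 1 Introduction

Flows that shrink on their way through a network are a classical subject of combinatorial optimization, see, e.g., [Way99]. Goerigk and Ndiaye [GN16] use them to describe evacuees who cross dangerous locations. In their problem FLI, a planner can make some locations safer, subject to a budget, and wants as many evacuees as possible to arrive. By a reduction from 3-partition, they prove that FLI is strongly NP-complete, even with unit improvement costs.

That theorem concerns exact solutions. A planner might be content with a fixed fraction of the optimal flow, or might accept a higher expense. In this paper, we show that the problem remains hard when both concessions are made at once, each by an almost polynomial factor.

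We first review related work. Flow improvement under a budget is studied in [SK98], and the choice of a given number of new arcs in [WSL$^+$17]. Closest to our result are the reductions from label cover in [EKS05, CCKK15]. They show that the cheapest directed network carrying a prescribed flow cannot be approximated within $2^{\log^{1-\delta}n}$ for any $\delta>0$, unless NP has quasi-polynomial algorithms. The network of [CCKK15] can be adapted to maximizing the flow under a budget. To our knowledge, this is the strongest bound for FLI that the literature yields under a standard assumption. We obtain a larger factor from the weaker assumption $\mathrm{P}\ne\mathrm{NP}$.

A polynomial bound would follow along the same route from the projection games conjecture [Mos15], which is open. The densest subgraph problem can also be embedded into FLI. Its almost polynomial bound in [Man17] rests on the exponential time hypothesis, which has since been refuted (see [MIT26]).

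Our tools come from probabilistically checkable proofs. We use the PCP theorem [AS98, ALM$^+$98] and the line-point low-degree test [AS03, HKSS24] as black boxes. Reducing the degree by the substitution $x\mapsto(x,x^h)$, and recursing to depth about $\log\log n$, follows [DFK$^+$11, DKRS03, DHK15]. In [DKRS03], such a recursion gives a factor of the same form for the closest vector problem. Buying a label at a price equal to its capacity is taken from [CCKK15].

A verifier with many queries does not translate directly into a flow network, because two paths that meet in a node can exchange their continuations. What we add is an arrangement of the recursion in series that tolerates these exchanges, and whose list sizes do not grow with the depth.

**Contributions and overview.** In Section 2, we recall the model and state our two lower bounds, together with a polynomial upper bound. The hard instances are constructed in Section 3. Section 4 concludes and names the remaining gap. The longer proofs are given in Appendices A–D.

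## 2 Flow with Losses and Improvability

### 2.1 Model

An instance consists of a directed graph $G=(V,A)$ with $n=|V|$, a source $s$ without incoming arcs, and a sink $t$ without outgoing arcs. Arcs have capacities $u_{ij}$. Each node $j\in V':=V\setminus\{s,t\}$ has a factor $p_j$, which can be raised to $p_j+\hat p_j\le1$ at cost $c_j$. The supply is $S$ and the budget is $B$. All data are nonnegative rationals. The problem reads:

$$
\begin{aligned}
\text{(FLI)}\quad\max\ &\sum_{(i,t)\in A}f_{it} &&&&(1)\\
\text{s.t. }&\sum_{(s,i)\in A}f_{si}\le S &&&&(2)\\
&\sum_{j\in V'}c_jz_j\le B &&&&(3)\\
&(p_j+\hat p_jz_j)\sum_{(i,j)\in A}f_{ij}=\sum_{(j,i)\in A}f_{ji} &&\forall j\in V' &&(4)\\
&0\le f_{ij}\le u_{ij},\quad z_j\in\{0,1\} &&\forall (i,j)\in A,\ j\in V' &&(5)
\end{aligned}
$$

The variables $z_j$ select the improved nodes, and Constraints (4) apply the resulting losses. We write $\mathrm{OPT}(b)$ for the optimal value when the right-hand side of (3) is $b$.

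We call a node *open* if $(p_j,\hat p_j)=(1,0)$, and *closed* if $(p_j,\hat p_j)=(0,1)$. In a *unit instance*, $G$ is acyclic, all capacities and costs equal 1, and every node of $V'$ is open or closed. Values of $S$ or $B$ above $n$ have no effect in such an instance, so hardness for unit instances is hardness in the strong sense.

### 2.2 Approximability

For $\alpha=\alpha(n)\ge1$, the *$\alpha$-gap problem* is to distinguish, for a unit instance, between
$$\mathrm{OPT}(B)=S\qquad\text{and}\qquad \mathrm{OPT}(\alpha B)<S/\alpha .$$
Any algorithm that spends at most $\alpha B$ and delivers at least $\mathrm{OPT}(B)/\alpha$ solves this problem. In particular, every $\alpha$-approximation does. Logarithms are to base 2.

**Theorem 1.** *There is a constant $\kappa>0$ such that the $\alpha$-gap problem is NP-hard for $\alpha=n^{\kappa/\log\log n}$.*

Under the basic assumption of parameterized complexity, the exponent may decrease at any computable rate.

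**Theorem 2.** *Let $\varepsilon:\mathbb N\to\mathbb Q_{>0}$ be computable and nonincreasing with $\varepsilon(n)\to0$. Unless $\mathrm{FPT}=\mathrm W[1]$, the $\alpha$-gap problem for $\alpha=n^{\varepsilon(n)}$ has no polynomial-time algorithm.*

Both theorems are proved in Appendix C. The next statement, proved in Appendix D, shows that a lower bound on the ratio can be at most polynomial.

**Proposition 3.** *For every instance of FLI, a feasible solution of value at least $\mathrm{OPT}(B)/(2|A|)$ can be found in polynomial time.*

## 3 Construction of Hard Instances

### 3.1 Weighted Networks

A *weighted network* is an acyclic digraph with designated entry and exit nodes, and with node weights $\omega(w)\in(0,1]$. A *routing* $\mu$ assigns a nonnegative mass to every path from an entry to an exit, such that the mass through each node is at most its weight. We write $|\mu|$ for the total mass. A node is *used* if positive mass passes through it, and $\mathrm{cost}(\mu)$ is the total weight of the used nodes. To *scale* a network is to multiply all weights by a common factor.

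**Lemma 4.** *Let $H$ be a weighted network whose entries have total weight 1, and whose weights are multiples of $1/\Delta$ for an integer $\Delta$. In time polynomial in $\Delta$ and the size of $H$, one can construct a unit instance with $S=\Delta$ and at least as many nodes as $H$, such that for all $b\ge0$,*
$$\mathrm{OPT}(b\Delta)=\Delta\cdot\max\{|\mu|:\mathrm{cost}(\mu)\le b\}.$$

*Proof.* Replace each node $w$ by a chain of $\Delta\omega(w)$ closed nodes followed by one open node, with arcs of capacity $\Delta\omega(w)$. With arcs of capacity $\Delta$, join the chains as in $H$, join $s$ to the entry chains, and join the exit chains to $t$. Then replace each arc of capacity $u$ by $u$ parallel paths, each consisting of two unit arcs and a new open node.

A routing, multiplied by $\Delta$, becomes a feasible flow once the chains of its used nodes are improved. Conversely, in any feasible solution all factors are 0 or 1. The flow reaching $t$ therefore decomposes into $s$-$t$ paths whose inner nodes have factor 1. These paths meet only completely improved chains, and dividing by $\Delta$ gives the required routing. □

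### 3.2 Point Layers and Stages

We fix an integer $L$ and a prime $q$ with $L^C\le q\le2L^C$. Here $C=\lceil100/\tau\rceil\ge100$, where $\tau$ is the absolute constant of the low-degree test (Theorem 7 in Appendix A). Let $\mathbb F=\mathbb F_q$ and $\mathbb F^\circ=\mathbb F\setminus\{0,1\}$. The degree of a polynomial means its total degree. We put
$$h_k=4\cdot2^{2^k},\qquad\text{so that}\qquad h_0=8,\quad h_1=16,\quad h_{k-1}^2=4h_k .$$
We only consider levels $k$ with $2h_k^4\le L$. In particular, $L\ge8192$.

For each level $k$ and each $a=(a_0,a_1)\in\mathbb F^2$, Section 3.3 defines a weighted network $E_k(a)$, called a *gadget*. Its only entry is the *anchor*, of weight 1. Its exits are the *ports* $(x,v)\in\mathbb F^\circ\times\mathbb F$, each of weight $1/(q-2)$. The anchor stands for the claim that some polynomial $g$ of low degree has $(g(0),g(1))=a$. The port $(x,v)$ stands for the claim $g(x)=v$.

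A *point layer* over $\mathbb F^m$ consists of the nodes $(y,v)\in\mathbb F^m\times\mathbb F$, each of weight $q^{-m}$. For $b_0,b_1,b_2\in\mathbb F^m$, let $[b_0,b_1,b_2]$ denote the curve
$$\gamma(x)=(1-x)b_0+xb_1+x(x-1)b_2 ,$$
which has $\gamma(0)=b_0$ and $\gamma(1)=b_1$. A family $\Gamma$ of curves is *balanced* if, for each $x\in\mathbb F^\circ$, the point $\gamma(x)$ is uniform in $\mathbb F^m$ when $\gamma$ is uniform in $\Gamma$. The following families are balanced:
$$\Gamma^{\rm test}=\{[b_0,b_1,0]:b_0,b_1\in\mathbb F^m\},\qquad \Gamma(y)=\{[y,b,0]:b\in\mathbb F^m\}\quad(y\in\mathbb F^m).$$

A *collecting stage* of level $k$ on a balanced family $\Gamma$ is attached to a point layer. For each $\gamma\in\Gamma$, it contains:

1. For every $a\in\mathbb F^2$, a *copy* of $E_k(a)$, scaled by $1/|\Gamma|$ and with all arcs reversed. We name its anchor $(\gamma,a)$.
2. For every $(x,v)\in\mathbb F^\circ\times\mathbb F$, a *link* $(\gamma,x,v)$. This is a node of weight $1/(|\Gamma|(q-2))$. It has an arc from the node $(\gamma(x),v)$ of the point layer, and an arc to the port $(x,v)$ of each copy belonging to $\gamma$.

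A path thus runs from the point layer through a link and a port to an anchor. A *spreading stage* is obtained by reversing all these arcs, so that paths run from the anchors to the point layer.

### 3.3 Gadgets

Besides its anchor and ports, $E_0(a)$ has one node of weight 1 for each univariate polynomial $g$ of degree less than 64 with $(g(0),g(1))=a$. This node has an arc from the anchor, and arcs to all ports $(x,g(x))$.

For $k\ge1$, we work in $\mathbb F^2$ and put $e(\xi)=(\xi,\xi^{h_k})$. Besides its anchor and ports, $E_k(a)$ has two point layers $Y_1,Y_2$ and three stages of level $k-1$:

1. The *start stage* is a spreading stage on the balanced family $\{[e(0),e(1),b]:b\in\mathbb F^2\}$, attached to $Y_1$. The anchor of $E_k(a)$ has an arc to the anchor $(\gamma,a)$ for every $\gamma$, with this same $a$.
2. The *test stage* is a collecting stage on $\Gamma^{\rm test}$, attached to $Y_1$. Its anchor $(\gamma,a')$ has an arc to the node $(\gamma(1),a_1')$ of $Y_2$.
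3. The *end stage* is a collecting stage on $\bigcup_{\xi\in\mathbb F^\circ}\Gamma(e(\xi))$, attached to $Y_2$. Its anchor $(\gamma,a')$ with $\gamma(0)=e(\xi)$ has an arc to the port $(\xi,a_0')$ of $E_k(a)$.

The start stage spreads the claim $a$ over the plane. The test stage forces the values in $Y_1$ to come from few bivariate polynomials, and the end stage evaluates these along $e$.

A *list* for $E_k(a)$ is a set of at most $L^5$ univariate polynomials $g$, each of degree at most $h_k^4$ and with $(g(0),g(1))=a$. It *covers* the ports $(x,g(x))$ of its members.

**Lemma 5.** *Let $2h_k^4\le L$ and $a\in\mathbb F^2$.*

*(a) $E_k(a)$ has between $q^k$ and $q^{7k+65}$ nodes. Its weights are multiples of $(q(q-2))^{-(4k+1)}$.*

*(b) If $\deg g<h_k^2$ and $(g(0),g(1))=a$, then some routing of cost at most $7\cdot3^k-4$ sends mass $1/(q-2)$ to each port $(x,g(x))$.*

*(c) For every routing $\mu$ in $E_k(a)$, there is a list such that the mass ending in uncovered ports is at most $\mathrm{cost}(\mu)/L$.*

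The proof is in Appendix A. Neither the size of the list nor the error bound in (c) depends on $k$, which allows us to use the same field on all levels.

### 3.4 Verifiers

A *verifier* inspects a proof in $\{0,\dots,L-1\}^D$. It draws one of $R$ equally likely seeds $\rho$, which determines a sequence of $T$ positions. It has $W$ states, starts in state $\sigma_0$, and reads the symbols at these positions in order. The next state depends on the seed, the step, the current state and the symbol read. Acceptance depends on the seed and the final state. The verifier is given by explicit tables.

Suppose that $D\le h_k^m$. We identify the positions of the proof with distinct points of $\{0,\dots,h_k-1\}^m\subseteq\mathbb F^m$. Field elements outside $\{0,\dots,L-1\}$ are read as the symbol 0. The *verifier network* is built from point layers over $\mathbb F^m$ and stages of level $k$:

1. Each $y\in\mathbb F^m$ is an entry of weight $q^{-m}$, with arcs to all nodes $(y,v)$ of a point layer $Y$. A collecting stage on $\Gamma^{\rm test}$ is attached to $Y$.
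2. For each seed $\rho$, each $i\in\{0,\dots,T\}$ and each state $\sigma$, there is a point layer $Y_{\rho,i,\sigma}$, scaled by $1/R$. Each anchor $(\gamma,a)$ of the first stage has an arc to the node $(\gamma(1),a_1)$ of $Y_{\rho,0,\sigma_0}$, for every $\rho$.
3. For $i<T$, a separate collecting stage on $\Gamma(y)$, scaled by $1/R$, is attached to each $Y_{\rho,i,\sigma}$. Here $y$ is the position read in step $i+1$ under seed $\rho$. The anchor $(\gamma,a)$ of this stage has an arc to the node $(\gamma(1),a_1)$ of $Y_{\rho,i+1,\sigma'}$, where $\sigma'$ is the state reached on reading $a_0$.
4. The exits are the nodes of those layers $Y_{\rho,T,\sigma}$ for which $(\rho,\sigma)$ is accepting.

Applying Lemma 4 to this network gives the following result, proved in Appendix B.

**Proposition 6.** *Let a verifier and integers $L,k,m$ be given with*
$$2h_k^4\le L,\qquad 2\le m\le h_k,\qquad D\le h_k^m,\qquad 7(T+1)3^k\le L^{1/4}.\tag{6}$$
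*In time $(RW)^{O(1)}L^{O(k+m)}$, one can construct a unit instance with $n\ge L^k$ and the following properties.*

*(i) If some proof is accepted for all seeds, then $\mathrm{OPT}(B)=S$.*

*(ii) If every proof is accepted with probability at most $L^{-32}$, then $\mathrm{OPT}(L^{1/4}B)<S/L^{1/4}$.*

## 4 Conclusion

We strengthened the strong NP-completeness of FLI to NP-hardness of approximation within $n^{\kappa/\log\log n}$, even for unit instances and with a budget violation of the same order. If $\mathrm{FPT}\ne\mathrm W[1]$, the exponent can be replaced by any computable nonincreasing function that tends to zero. The robust models of [GN16] contain FLI as the case of a single scenario, so they inherit both bounds.

We have not proved hardness within $n^\delta$ for a fixed $\delta>0$. Each level of our recursion multiplies the size of the network by a power of the gap, so this step would need a different gadget. Our networks are also far from planar, and the results make no statement about street-like graphs.

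## References

[AB09] S. Arora and B. Barak. *Computational Complexity: A Modern Approach.* Cambridge University Press, 2009.

[ALM$^+$98] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3):501–555, 1998.

[AS98] S. Arora and S. Safra. Probabilistic checking of proofs: A new characterization of NP. *Journal of the ACM*, 45(1):70–122, 1998.

[AS03] S. Arora and M. Sudan. Improved low-degree testing and its applications. *Combinatorica*, 23(3):365–426, 2003.

[CCKK15] D. Chakrabarty, C. Chekuri, S. Khanna, and N. Korula. Approximability of capacitated network design. *Algorithmica*, 72(2):493–514, 2015. arXiv:1009.5734.

[DF95] R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141:109–131, 1995.

[DFK$^+$11] I. Dinur, E. Fischer, G. Kindler, R. Raz, and S. Safra. PCP characterizations of NP: Toward a polynomially-small error-probability. *Computational Complexity*, 20(3):413–504, 2011.

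[DHK15] I. Dinur, P. Harsha, and G. Kindler. Polynomially low error PCPs with polyloglog $n$ queries via modular composition. In *Proceedings of STOC*, 2015.

[DKRS03] I. Dinur, G. Kindler, R. Raz, and S. Safra. Approximating CVP to within almost-polynomial factors is NP-hard. *Combinatorica*, 23(2):205–243, 2003.

[EKS05] G. Even, G. Kortsarz, and W. Slany. On network design problems: Fixed cost flows and the covering Steiner problem. *ACM Transactions on Algorithms*, 1(1):74–101, 2005.

[GN16] M. Goerigk and I. A. Ndiaye. Robust flows with losses and improvability in evacuation planning. *EURO Journal on Computational Optimization*, 4, 2016.

[Has92] R. Hassin. Approximation schemes for the restricted shortest path problem. *Mathematics of Operations Research*, 17(1):36–42, 1992.

[HKSS24] P. Harsha, M. Kumar, R. Saptharishi, and M. Sudan. An improved line-point low-degree test. In *Proceedings of FOCS*, 2024. arXiv:2311.12752.

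[Man17] P. Manurangsi. Almost-polynomial ratio ETH-hardness of approximating densest $k$-subgraph. In *Proceedings of STOC*, 2017.

[MIT26] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[Mos15] D. Moshkovitz. The projection games conjecture and the NP-hardness of $\ln n$-approximating set-cover. *Theory of Computing*, 11:221–235, 2015.

[SK98] S. Schwarz and S. O. Krumke. On budget-constrained flow improvement. *Information Processing Letters*, 66(6):291–297, 1998.

[Way99] K. D. Wayne. *Generalized Maximum Flow Algorithms.* PhD thesis, Cornell University, 1999.

[WSL$^+$17] P. Wong, C. Sun, E. Lo, M. L. Yiu, X. Wu, Z. Zhao, T-H. H. Chan, and B. Kao. Finding $k$ most influential edges on flow graphs. *Information Systems*, 65, 2017.

## A Proof of Lemma 5

For a polynomial $P$ on $\mathbb F^m$ and a curve $\gamma$, we write $a_P(\gamma)=(P(\gamma(0)),P(\gamma(1)))$. All three parts are proved by induction on $k$.

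### A.1 Size and Cheap Routings

*Part (a).* The claim is clear for $k=0$. For $k\ge1$, each of the three stages has between $q^4$ and $q^6$ copies, and at most $q^6$ links. There are at most $1+q^2+2q^3$ further nodes. Hence the number of nodes grows by a factor between $q$ and $q^7$. Each $|\Gamma|$ divides $(q(q-2))^4$, which gives the claim on the weights.

*Part (b).* For $k=0$, we route through the node $g$, at cost 3.

Suppose that (b) holds on level $j$. Consider a stage of level $j$ and a polynomial $P$ with $\deg(P\circ\gamma)<h_j^2$ for all $\gamma\in\Gamma$. In the copy with anchor $(\gamma,a_P(\gamma))$, we use the routing for $P\circ\gamma$, and we saturate the links $(\gamma,x,P(\gamma(x)))$. As $\Gamma$ is balanced, we obtain:

> $(*)$ The stage carries one unit of mass between the nodes $(y,P(y))$, with $q^{-m}$ at each, and the anchors $(\gamma,a_P(\gamma))$, with $1/|\Gamma|$ at each. Its links and copies cost at most $7\cdot3^j-3$.

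Now let $k\ge1$ and $\deg g<h_k^2$. Replace each monomial $\xi^{i+i'h_k}$ of $g$, where $0\le i,i'<h_k$, by $y_1^iy_2^{i'}$. This gives a polynomial $P$ with $P\circ e=g$. For every curve $\gamma$, we have $\deg(P\circ\gamma)\le4(h_k-1)<h_{k-1}^2$.

We apply $(*)$ to the three stages. In the start stage, $a_P(\gamma)=a$. In the test stage, $\gamma(1)$ is uniform in $\mathbb F^2$. In the end stage, $\gamma(0)=e(\xi)$ with $\xi$ uniform in $\mathbb F^\circ$. The three flows therefore fit together and deliver $1/(q-2)$ to each port $(\xi,g(\xi))$. The anchor, the two point layers and the ports add 4 to the cost. The total is at most $3(7\cdot3^{k-1}-3)+4\le7\cdot3^k-4$.

### A.2 Clean Routings

We use the low-degree test in the following form.

**Theorem 7** ([HKSS24, Theorem 1.5 of the arXiv version]). *There is a constant $\tau\in(0,1]$ such that the following holds for all $q,m,d$ and all $\epsilon>\epsilon_0>(d/q)^\tau$. Let $\varphi:\mathbb F_q^m\to\mathbb F_q$, and let each affine line $\ell$ carry a polynomial $g_\ell$ of degree at most $d$. Suppose that $\varphi(y)=g_\ell(y)$ with probability at least $\epsilon$, for a uniform point $y$ and a uniform line $\ell\ni y$. Then some $m$-variate polynomial of degree at most $d$ agrees with $\varphi$ on at least a fraction $\epsilon-\epsilon_0$ of the points.*

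By our choice of $q$, we have $(d/q)^\tau\le L^{-99}$ whenever $d\le L$.

Let $\Omega$ be $\mathbb F^m$ or $\mathbb F^\circ$, and let $U\subseteq\Omega\times\mathbb F$. We write $\delta_U(P)$ for the fraction of $y\in\Omega$ with $(y,P(y))\in U$. The next bound is a standard count.

**Lemma 8.** *Let $|U|\le L|\Omega|$, and let $\mathcal P$ be a set of at most $L^{40}$ polynomials of degree at most $L$. Then $\sum_{P\in\mathcal P}\delta_U(P)\le2L$.*

*Proof.* By the Schwartz–Zippel lemma, two members of $\mathcal P$ agree on at most a fraction $L/(q-2)$ of $\Omega$. Inclusion–exclusion gives $L\ge\sum_P\delta_U(P)-L^{81}/(q-2)$, and $q\ge L^{100}$. □

For the rest of this subsection, we consider a network with disjoint stages of level $j$ over $\mathbb F^m$, as in Sections 3.3 and 3.4. We put $d=h_j^4\le L/2$. "Copy" refers to the copies of level $j$ in these stages, and "path" to a path of positive mass. To *discard* a path is to set its mass to zero.

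A routing is *clean* if every copy has a list that covers all its used ports. Discarding paths keeps a routing clean and does not increase its cost.

A routing induces a routing in each copy, up to scaling and reversal. Both sides of the bound in part (c) scale in the same way. Applying (c) to all copies therefore gives:

> $(**)$ If (c) holds on level $j$, then any routing can be made clean by discarding mass at most $\omega'/L$, where $\omega'$ is the total weight of its used nodes inside the copies.

The next lemma adapts the usual passage from a low-degree test to a short list of polynomials.

**Lemma 9.** *Suppose that every path passes through a point layer $Y$ and continues into a collecting stage on $\Gamma^{\rm test}$ attached to $Y$, both unscaled. Let $\mu$ be clean with $\mathrm{cost}(\mu)\le L$. Suppose that for each $y$, the nodes $(y,\cdot)$ of $Y$ together carry mass at most $L^5q^{-m}$. Then there is a set $\mathcal P$ of at most $L^{31}$ polynomials of degree at most $d$, such that all but $3L^{-2}$ of the mass passes through nodes $(y,P(y))$ of $Y$ with $P\in\mathcal P$.*

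*Proof.* Write $\Gamma=\Gamma^{\rm test}$. Let $U$ be the set of used nodes of $Y$, so that $|U|\le Lq^m$. Let $\mathcal P$ consist of all polynomials of degree at most $d$ with $\delta_U(P)\ge L^{-29}$. Any $2L^{30}+1$ of them would contradict Lemma 8, so $|\mathcal P|\le L^{31}$.

At most a fraction $L^{-7}$ of the points $y$ have more than $L^8$ used nodes. We discard the paths through these nodes, which have mass at most $L^{-2}$. Now each pair $(\gamma,x)$ has at most $L^8$ used links. Hence the links of a single curve carry mass at most $L^8/|\Gamma|$.

Anchors have weight $1/|\Gamma|$, so at most a fraction $L^{-10}$ of the curves have more than $L^{11}$ used anchors. We discard the paths through the links of these curves, again of mass at most $L^{-2}$.

Let $\mathcal G_\gamma$ be the union of the lists of those copies of $\gamma$ that are still used, or $\{0\}$ if there are none. Let $X_y$ be the set of all $v$ such that $(y,v)$ is still used and $v\ne P(y)$ for all $P\in\mathcal P$. Then $|\mathcal G_\gamma|\le L^{16}$ and $|X_y|\le L^8$. It remains to show that the nodes $(y,v)$ with $v\in X_y$ carry mass at most $L^{-2}$.

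Assume that they carry more. This mass continues through links $(\gamma,x,v)$ with
$$v\in X_{\gamma(x)}\qquad\text{and}\qquad v=g(x)\ \text{ for some }g\in\mathcal G_\gamma .$$
By the weight of a link, there are more than $L^{-2}|\Gamma|(q-2)$ such links.

Choose $\varphi(y)\in X_y$ and $g_\gamma\in\mathcal G_\gamma$ uniformly and independently. Where $X_y$ is empty, put $\varphi(y)=y_1^{d+1}$. For each of the links above, the event $\varphi(\gamma(x))=v=g_\gamma(x)$ has probability at least $L^{-24}$. For fixed $(\gamma,x)$, these events are disjoint. Thus, for some choice, $\varphi(\gamma(x))=g_\gamma(x)$ holds for at least a fraction $L^{-26}$ of the pairs in $\Gamma\times\mathbb F^\circ$.

We let $x$ range over all of $\mathbb F$ and remove the constant curves. The fraction remains at least $L^{-26}(1-2/q)-q^{-m}\ge L^{-27}$. Every affine line is the image of the same number of nonconstant curves in $\Gamma$. On each line, we keep the function $g_\gamma\circ\gamma^{-1}$ that agrees best with $\varphi$.

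Theorem 7 with $\epsilon=L^{-27}$ and $\epsilon_0=L^{-28}$ now gives a polynomial $P$ of degree at most $d$ that agrees with $\varphi$ on at least a fraction $L^{-28}$ of the points. It agrees with $y_1^{d+1}$ on at most a fraction $(d+1)/q$. So $P(y)\in X_y$ for at least a fraction $L^{-29}$ of the points. Then $P\in\mathcal P$, contrary to the definition of $X_y$. □

**Lemma 10.** *Let $\mu$ be clean with $\mathrm{cost}(\mu)\le L$. Let each path be assigned a polynomial $P$ from a set of at most $L^{31}$ polynomials of degree at most $d$. After discarding mass at most $L^{-2}$, the following holds for every path and every stage on it: if its link $(\gamma,x,v)$ satisfies $v=P(\gamma(x))$, then its anchor in this stage is $(\gamma,a_P(\gamma))$.*

*Proof.* Consider a used copy with anchor $(\gamma,a)$ of weight $\lambda$, and a path that violates the claim in this copy. Its port $(x,v)$ satisfies $g(x)=v=P(\gamma(x))$ for some $g$ in the list of the copy. Since $(g(0),g(1))=a\ne a_P(\gamma)$, the polynomials $g$ and $P\circ\gamma$ differ. Both have degree at most $2d\le L$.

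So at most $L^5\cdot L^{31}\cdot L$ ports of the copy can carry such paths, and each has weight $\lambda/(q-2)$. The weights $\lambda$ of all used anchors sum to at most $L$. The violating paths thus have mass at most $L^{38}/(q-2)\le L^{-2}$. □

### A.3 Arbitrary Routings

*Part (c).* We have $|\mu|\le1$, as all paths pass through the anchor. If $\mu=0$ or $\mathrm{cost}(\mu)\ge L$, the empty list suffices. So let $1\le\mathrm{cost}(\mu)<L$. For $k=0$, fewer than $L$ polynomial nodes are used, and they form a list that covers all used ports.

Let $k\ge1$. The anchor of $E_k(a)$ lies in none of the copies. By $(**)$, we can therefore make $\mu$ clean by discarding mass at most $(\mathrm{cost}(\mu)-1)/L$.

In the start stage, only one copy per curve can be reached. Hence each pair $(\gamma,x)$ has at most $L^5$ used links. As the family is balanced, the nodes $(y,\cdot)$ of $Y_1$ carry mass at most $L^5q^{-2}$ for each $y$.

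We apply Lemma 9 to $Y_1$ and discard the exceptional paths. To each remaining path, we assign a polynomial $P\in\mathcal P$ such that its node in $Y_1$ has the form $(y,P(y))$. We then apply Lemma 10. Together, these steps discard mass at most $4L^{-2}$.

Consider a remaining path with polynomial $P$, and put $g_P=P\circ e$. Its links in the start and test stages are adjacent to its node in $Y_1$, so both satisfy $v=P(\gamma(x))$. The start stage gives $(g_P(0),g_P(1))=a$. The test stage shows that its node in $Y_2$ has the form $(y',P(y'))$. The end stage then shows that the path ends in a port $(\xi,g_P(\xi))$. Moreover,
$$\deg g_P\le h_kh_{k-1}^4=16h_k^3\le h_k^4 .$$

It remains to reduce the number of polynomials from $L^{31}$ to $L^5$. Let $U$ be the set of used nodes of $Y_2$, and $U'$ the set of used ports of $E_k(a)$. Then $|U|\le Lq^2$ and $|U'|\le L(q-2)$.

In the end stage, a path with polynomial $P$ takes a link $(\gamma,x,P(\gamma(x)))$ with $\gamma=[e(\xi),b,0]$, where
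$$(\gamma(x),P(\gamma(x)))\in U\qquad\text{and}\qquad(\xi,g_P(\xi))\in U' .$$
For uniform $\xi,x\in\mathbb F^\circ$ and $b\in\mathbb F^2$, the pair $(\xi,\gamma(x))$ is uniform in $\mathbb F^\circ\times\mathbb F^2$. These links therefore have total weight $\delta_U(P)\,\delta_{U'}(g_P)$, which bounds the mass assigned to $P$.

We discard all paths with $\delta_{U'}(g_P)<2L^{-4}$. By Lemma 8 for $U$, their mass is at most $2L\cdot2L^{-4}\le L^{-2}$. By Lemma 8 for $U'$, at most $L^5$ distinct polynomials $g_P$ occur on the remaining paths. They form a list for $E_k(a)$ that covers the ports of these paths. In total, we have discarded mass at most
$$\frac{\mathrm{cost}(\mu)-1}{L}+\frac5{L^2}\le\frac{\mathrm{cost}(\mu)}L .\qquad\square$$

## B Proof of Proposition 6

By Lemma 5(a) and $T\le L$, the verifier network has at least $L^k$ and at most $RW\,L^{O(k+m)}$ nodes. Its weights are multiples of $1/\Delta$ for $\Delta=R\,(q(q-2))^{4k+2m+1}$. We apply Lemma 4 and set $B=\beta\Delta$ with $\beta=7(T+1)3^k$. The prime $q$ is found by trial division, and the network is written down by enumeration, within the stated time.

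*Part (i).* We interpolate an always accepted proof by a polynomial $P$ of degree less than $h_k$ in each variable. All curves of the stages have $b_2=0$, so $\deg(P\circ\gamma)\le m(h_k-1)<h_k^2$.

We send $q^{-m}$ from each entry $y$ to $(y,P(y))$, and apply $(*)$ to the first stage. We then split the mass equally among the seeds, and apply $(*)$ along the run of the verifier for each seed. In every stage, $\gamma(1)$ is uniform, so consecutive flows fit together. All runs accept, and one unit reaches the exits. Summed over the seeds, the entries, point layers and stages cost at most
$$1+(T+2)+(T+1)(7\cdot3^k-3)\le\beta .$$
Hence $\mathrm{OPT}(B)=\Delta=S$.

*Part (ii).* Let $\mu$ be a routing with $\mathrm{cost}(\mu)\le L^{1/4}\beta\le L^{1/2}$. By $(**)$, it becomes clean after discarding mass at most $L^{-1/2}$. The entry $y$ limits the mass through the nodes $(y,\cdot)$ of $Y$ to $q^{-m}$. We apply Lemmas 9 and 10 as in Appendix A.3, and discard mass at most $4L^{-2}$. Each remaining path now has a polynomial $P\in\mathcal P$, where $|\mathcal P|\le L^{31}$, and passes through a node $(y,P(y))$ of $Y$.

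Let $\pi_P$ be the proof given by the values of $P$. By induction along the stages, a remaining path meets the layers $Y_{\rho,i,\sigma}$ only in nodes $(y',P(y'))$, and its anchor in each stage is $(\gamma,a_P(\gamma))$. Its states are therefore those of the verifier on $\pi_P$ with seed $\rho$. As the path ends in an exit, this run accepts.

For fixed $P$ and $\rho$, all such paths pass through the nodes $(y',P(y'))$ of $Y_{\rho,0,\sigma_0}$, which have total weight $1/R$. The mass assigned to $P$ is thus at most the probability that $\pi_P$ is accepted. We conclude that
$$|\mu|\le L^{-1/2}+4L^{-2}+L^{31}L^{-32}<L^{-1/4},$$
and Lemma 4 gives the claim. □

## C Proofs of Theorems 1 and 2

As $\mathrm{OPT}$ is nondecreasing in the budget, the conclusion of Proposition 6(ii) implies $\mathrm{OPT}(\alpha B)<S/\alpha$ for all $1\le\alpha\le L^{1/4}$.

*Proof of Theorem 1.* We use the PCP theorem [AS98, ALM$^+$98], with its error reduced by walks on an expander (see [AB09]). For 3-SAT formulas of size $N$, it gives a polynomial-time verifier that uses $O(\log N)$ random bits and reads $T=O(\log N)$ bits of the proof nonadaptively. If the formula is satisfiable, some proof is always accepted. Otherwise, every proof is accepted with probability at most $1/N$.

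We take the bits read so far as the state, and treat symbols other than 0 and 1 as 0. Then $R,D,W\le N^{O(1)}$. We put $L=2^{\lceil\log N/\log\log N\rceil}$, and let $k$ be the largest integer with $2h_k^4\le L$. Then $k\le\log\log L$ and $L<2h_{k+1}^4\le h_k^8$. With
$$m=\max\{2,\lceil8\log D/\log L\rceil\}=O(\log\log N),$$
we have $D\le h_k^m$. The numbers $m$, $T$ and $3^k$ are polylogarithmic in $N$. So for all large $N$, Conditions (6) hold and $1/N\le L^{-32}$.

Since $L^{O(k+m)}=N^{O(1)}$, Proposition 6 is a polynomial-time reduction. Let $\nu\ge1$ be a constant with $n\le N^\nu$. For large $N$,
$$\frac{\log n}{\log\log n}\le\frac{\nu\log N}{\log\log N}\le\nu\log L .$$
For $\kappa=1/(4\nu)$, this gives $n^{\kappa/\log\log n}\le L^{1/4}$. □

*Proof of Theorem 2.* Deciding whether a simple graph on $N$ vertices has a clique of size $r\ge2$ is W[1]-complete with parameter $r$ [DF95]. Let $k\ge1$ be the least integer with $h_k\ge r$, and put $m=2$ and $L=\lceil N^{1/k}\rceil$.

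A proof names $r$ vertices, each by $k$ digits in base $L$. Thus $D=rk\le h_k^2$. The verifier has a single seed. It reads the $2k$ digits of each pair of names in turn, and remembers whether all pairs so far have named adjacent vertices. Hence $T\le r^2k$ and $W\le2L^{2k}$. Some proof is accepted if the graph has a clique of size $r$, and none is accepted otherwise.

There is a computable bound $N_0(r)$ such that (6) and $L\le N^{2/k}$ hold for all $N\ge N_0(r)$. For these $N$, Proposition 6 takes time $L^{O(k)}=N^{O(1)}$, with an exponent that does not depend on $r$. It gives an instance with $N\le L^k\le n\le N^\nu$ for an absolute constant $\nu$.

As $\varepsilon$ is computable and tends to zero, we can enlarge $N_0(r)$ computably so that $\varepsilon(N_0(r))\le1/(4\nu k)$. Then
$$n^{\varepsilon(n)}\le N^{1/(4k)}\le L^{1/4}.$$
A polynomial-time algorithm for the gap problem would therefore decide all graphs with $N\ge N_0(r)$ in time $N^{O(1)}$. The other graphs are decided by enumeration, in time depending only on $r$. This gives $\mathrm{FPT}=\mathrm W[1]$. □

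## D Proof of Proposition 3

We combine the usual path decomposition (see [Way99]) with rounding in the manner of [Has92]. We may assume that $\mathrm{OPT}(B)>0$, as the zero flow suffices otherwise.

Let $(f,z)$ be optimal. As long as flow enters $t$, there is an $s$-$t$ path of arcs with positive flow. Otherwise, the nodes of $V'$ that reach $t$ along such arcs would together emit more than they receive, although all factors are at most 1. We subtract the largest possible flow along this path that satisfies (4), which empties an arc. After at most $|A|$ rounds, no flow enters $t$. So a single path, with improvements within the budget, can deliver at least $\mathrm{OPT}(B)/|A|$.

The largest amount that a given path can deliver is found by starting from $x=S$ and applying
$$x\leftarrow(p_j+\hat p_jz_j)\min\{x,u_{ij}\}$$
for each of its arcs $(i,j)$, with factor 1 at $t$. After each step, we round a positive $x$ down to a number $S(1-\frac1{2n})^\ell$ with integer $\ell\ge0$. Each step is monotone and concave and maps 0 to 0. Over at most $n$ steps, we thus keep at least a fraction $(1-\frac1{2n})^n\ge\frac12$ of the exact value.

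Let $\eta$ be the smallest positive number among 1, $S$, the capacities and the factors. Every positive rounded value is at least $\eta^{n+1}/2$, so only polynomially many exponents $\ell$ occur. For each number of steps up to $n$, each node and each $\ell$, dynamic programming finds the cheapest walk from $s$ that attains this state. Here, an improvement is chosen and paid for at every visit.

We take the best state at $t$ whose cost is at most $B$. No step increases $x$. Cutting out the cycles of the walk, and keeping the choice made at the start of each cycle, therefore neither lowers the value nor raises the cost. The resulting path gives a feasible solution of value at least $\mathrm{OPT}(B)/(2|A|)$. □
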